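\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem,natbib}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}

\title{On sharp conditions for the optimality of equidistant designs for the prediction of complex Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex Ornstein-Uhlenbeck (OU) processes describe damped rotations driven by noise, such as the Chandler wobble of the Earth's pole. We ask when $n$ equidistant observations of such a process on $[0,1]$, with unknown mean, damping $\lambda$ and frequency $\omega$, minimize the integrated mean square prediction error (IMSPE). We reduce the criterion to three single sums and prove, for every $n\geq3$, that the equidistant design is optimal for all $\lambda>0$ if and only if $|\omega|\leq\pi(n-1)/2$, that is, if the spacing is at most a quarter of the period. It is then the only optimal design. Above this bound we find, with exact constants, the large-sample thresholds at which optimality is lost through resonance, high frequency or strong damping. At resonance the efficiency of the equidistant design can be arbitrarily small. The results extend the known optimality theorem for the real OU process and correct earlier conclusions about the complex one.
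\end{abstract}

\section{Introduction}
\label{sec1}

Noisy damped rotations occur in geophysics, plasma physics and many other fields, and their simplest stationary model is the complex Ornstein-Uhlenbeck (OU) process \citep{arato}. The best known example is Kolmogorov's model of polar motion,
\begin{equation}
\label{chandler}
Z(t)=m\e^{i2\pi t}+Y(t),
\end{equation}
in which an annual rotation is superposed on a complex OU process $Y$ representing the Chandler wobble \citep{aks}. This paper concerns the choice of observation times that minimize the integrated mean square prediction error (IMSPE) when $m$ is unknown.

For a real OU process with unknown constant mean, observed at both ends of an interval, \citet{baz} proved that the equidistant design is IMSPE optimal. \citet{dmk} obtained maximum error and Bayesian versions, also for cokriging models that reduce to the real case, and \citet{ds} determined optimal designs with free end points for several Markov kernels with known mean. For the complex process, \citet{bszs} calculated the Fisher information and D-optimal designs. The closest work is that of \citet{sb}, whose main theorem expresses the IMSPE through double sums depending on the ordered list of gaps. On the basis of examples and numerical optimization they concluded that the equidistant design is always optimal for three points and usually not optimal for more. To our knowledge, no condition for its IMSPE optimality has been proved for any non-zero frequency.

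Here we show that the criterion is a simple symmetric function of the gaps. For every sample size we then determine exactly the frequencies at which the equidistant design is optimal whatever the damping. For higher frequencies we obtain asymptotically sharp thresholds. It turns out that both conclusions of \citet{sb} need correction. The model is specified in Section \ref{sec2}. Section \ref{sec3} contains the finite-sample results, Section \ref{sec4} the large-sample thresholds and Section \ref{sec5} numerical illustrations. Conclusions are drawn in Section \ref{sec6}, and the theorems are proved in the Appendix.

\section{Complex Ornstein-Uhlenbeck process with unknown mean}
\label{sec2}

Let $Y$ be the stationary solution of
\begin{equation*}
{\mathrm d}Y(t)=-(\lambda-i\omega)Y(t)\dd t+\sigma\dd{\mathcal W}(t),
\end{equation*}
where $\lambda>0$, $\omega\in\mathbb R$ and $\sigma>0$ are known, and the real and imaginary parts of $\mathcal W$ are independent standard Brownian motions. We normalize $\sigma^2/(2\lambda)=1$. The real and imaginary parts of $\e^{-i\omega t}Y(t)$ are then independent real OU processes with covariance function $\e^{-\lambda|\tau|}$.

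As in \citet{sb}, the process $Z(t)=m+Y(t)$, with $m\in\mathbb C$ unknown, is observed at $0=t_1<t_2<\dots<t_n=1$. With $\widehat Z(t)$ denoting the best linear unbiased (kriging) predictor of $Z(t)$, a design is called optimal if it minimizes
\begin{equation*}
\imspe(\widehat Z):=\int_0^1{\mathsf E}\big|Z(t)-\widehat Z(t)\big|^2\dd t
\end{equation*}
among all such $n$-point designs. Throughout the paper
\begin{equation*}
N:=n-1,\quad x_j:=\lambda(t_{j+1}-t_j),\quad \mu:=\frac{|\omega|}\lambda,\quad \kappa:=1+\mu^2,\quad u:=\frac\lambda N,\quad \theta:=\frac{|\omega|}N .
\end{equation*}
Thus $x_1+\dots+x_N=Nu$, and $u$ and $\theta=\mu u$ are the damping and the angle of rotation over one step of the equidistant design.

\section{Optimality of the equidistant design with respect to the IMSPE criterion}
\label{sec3}

We start with the form of the criterion on which everything else rests. For $x>0$ let
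\begin{equation*}
a(x):=x\coth x-1,\qquad g(x):=\frac{\cosh x-\cos\mu x}{\sinh x},\qquad b(x):=2x-\Big(\frac4\kappa+a(x)\Big)g(x).
\end{equation*}

\begin{thm}
\label{form}
The functions $a$, $b$ and $g$ are positive, and
\begin{equation}
\label{imspe}
\imspe(\widehat Z)=\frac2\lambda\Big(A+\frac BG\Big),
\end{equation}
where
\begin{equation*}
A:=\sum_{j=1}^Na(x_j),\qquad B:=\sum_{j=1}^Nb(x_j),\qquad G:=1+\sum_{j=1}^Ng(x_j).
\end{equation*}
\end{thm}

The criterion is therefore invariant under permutations of the gaps. In particular, the equidistant design is always a critical point, contrary to Example 3.3 of \citet{sb}. Since $b$ and $g$ oscillate, it need not be a minimum. Our main result is the following.

\begin{thm}
\label{main}
Let $n\geq3$.
\begin{itemize}
\item[(a)] If $|\omega|\leq\pi(n-1)/2$, then for every $\lambda>0$ the equidistant design is the unique optimal design.
\item[(b)] If $|\omega|>\pi(n-1)/2$, then for all sufficiently large $\lambda$ the equidistant design is not optimal.
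\end{itemize}
\end{thm}

The case $\omega=0$ is the theorem of \citet{baz}. Part (a) restricts only the average gap, so competing designs may have gaps that cover many periods. It also shows that the equidistant design minimizes the expected IMSPE under any prior on $(\lambda,\omega)$ concentrated on $|\omega|\leq\pi(n-1)/2$.

\begin{ex}
Multiplication by $\e^{-i2\pi t}$ turns \eqref{chandler} into the model of Section \ref{sec2} with frequency $\omega-2\pi$, and does not change the mean square prediction error. After rescaling time, Theorem \ref{main} shows that equidistant observations with a spacing of $h$ years are optimal whenever $|\omega-2\pi|h\leq\pi/2$. For a wobble with a period of 435 days, rotating in the same sense as the annual term, this covers all spacings up to 569 days, regardless of the damping.
\end{ex}

\begin{ex}
\label{reson}
Fix $n\geq3$ and $\omega=2\pi k(n-1)$ with a positive integer $k$, and let $\lambda\to0$. For the equidistant design $g(u)=\tanh(u/2)$, so $A/\lambda\to0$, $B/\lambda\to2$ and $G\to1$, and the IMSPE tends to $4$. For any fixed design with $\cos\omega t_2\neq1$ we have $A=O(\lambda^2)$, $B\leq2\lambda$ and $1/G=O(\lambda)$, so the IMSPE is $O(\lambda)$. Hence the efficiency of the equidistant design tends to zero. For $n=3$ this disproves the claim in Example 3.2 of \citet{sb}.
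\end{ex}

\section{Optimality thresholds for large samples}
\label{sec4}

For $\theta>\pi/2$ the answer depends on the damping. In this section $n\to\infty$, and $\lambda$ and $\omega$ may vary with $n$, subject to $\theta>\pi/2$. We call a sequence $R$ \emph{decisive} if the following two statements hold.
\begin{itemize}
\item If $\liminf R>1$, the equidistant design is the unique optimal design for all large $n$.
\item If $\limsup R<1$, it fails to be optimal for all large $n$.
\end{itemize}
Let $\varepsilon\in[0,\pi]$ be the distance of $\theta$ from $2\pi\mathbb Z$, with the convention $\varepsilon/\sin\varepsilon=1$ for $\varepsilon=0$. The first theorem deals with $\lambda=O(n)$, which includes every fixed damping.

\begin{thm}
\label{moderate}
Assume that $u$ is bounded.
\begin{itemize}
\item[(a)] If $\theta=o(\sqrt n)$ and $\liminf(u+\varepsilon)>0$, then the equidistant design is the unique optimal design for all large $n$.
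\item[(b)] If $u\to0$ and $\theta\to2\pi k$ for a positive integer $k$, then
\begin{equation*}
R=\frac{N(u^2+\varepsilon^2)^2}{48s_k},\qquad\text{where}\quad s_k:=\sup_{z>0,\ z\ne1}\frac{\sin^2\pi kz}{z(1-z)^2},
\end{equation*}
is decisive.
\item[(c)] If $\theta\to\infty$ and $\limsup\varepsilon<\pi$, then
\begin{equation*}
R=\frac N{\theta^2}\cdot\frac{u\,a(u)(\cosh u-\cos\theta)^2}{\sinh^3u}\cdot\frac\varepsilon{\sin\varepsilon}
\end{equation*}
is decisive.
\end{itemize}
\end{thm}

So, for bounded $u$ and $\theta$, the region where equidistance fails consists asymptotically of half-discs of radius $(48s_k/N)^{1/4}$ centred at the resonances $(u,\theta)=(0,2\pi k)$. By (a), no loss of optimality occurs at the Nyquist value $\theta=\pi$.

The second theorem locates the loss of optimality guaranteed by Theorem \ref{main}(b). It takes place for $\lambda$ of order $n\ln n$.

\begin{thm}
\label{strong}
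Assume that $u\to\infty$ and $\theta\to\theta_0\in(\pi/2,\infty)$.
\begin{itemize}
\item[(a)] If $\cos\theta_0<0$, then $R=N\e^{-u}/|\cos\theta_0|$ is decisive.
\item[(b)] If $\cos\theta_0>0$ and $\theta_1$ is the largest zero of the cosine below $\theta_0$, then $R=\theta_0\ln N/(\theta_1u)$ is decisive.
\end{itemize}
\end{thm}

Whenever these theorems assert that the equidistant design is not optimal, the proof exhibits a better design in which all gaps but one are equal.

\section{Numerical illustrations}
\label{sec5}

Table \ref{tab1} revisits the four- and five-point designs in Table 1 of \citet{sb}, whose parameters were estimated from polar motion data. In five of the six cases $\theta\leq\pi/2$, so by Theorem \ref{main} the reported losses of efficiency do not occur. The remaining case is outside the range of Theorem \ref{main}(a).

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
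\hline
$\lambda$&$\omega$&$n$&$\theta$&reported eff. (\%)&true eff. (\%)\\\hline
2.4522&$-4.1274$&4&1.376&95.18&100\\
&&5&1.032&69.97&100\\\hline
4.9968&$-0.3561$&4&0.119&99.99&100\\
&&5&0.089&99.91&100\\\hline
4.9366&$-5.7767$&4&1.926&94.34&not covered\\
&&5&1.444&89.15&100\\\hline
\end{tabular}
\caption{Efficiency of the equidistant design as reported by \citet{sb} and as given by Theorem \ref{main}.}
\label{tab1}
\end{table}

The loss described in Example \ref{reson} is already large for moderate damping. For $n=3$, $\lambda=1$ and $\omega=4\pi$, formula \eqref{imspe} gives $2.942$ for the design $\{0,1/2,1\}$ and $0.582$ for $\{0,1/4,1\}$, so the former has an efficiency below $20\%$. Finally, numerically $s_1\approx10.81$, attained near $z=0.82$. For fixed $\lambda$ and large $n$, the first window of non-optimality is thus $\big||\omega|-2\pi(n-1)\big|\lesssim4.77\,n^{3/4}$.

\section{Conclusions}
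\label{sec6}

Equidistant sampling of a complex OU process with unknown mean is IMSPE optimal for every damping exactly when the spacing does not exceed a quarter of the period. In this range an experimenter needs only an upper bound on the frequency in order to choose the optimal design. With wider spacing, optimality can be lost through resonance, high frequency or strong damping, and we have found the large-sample threshold for each. Theorems \ref{moderate} and \ref{strong} leave open the boundary case $R\to1$, the case $u\to\infty$ with $\cos\theta\to0$, and the case $\theta\to\infty$ with $\varepsilon\to\pi$ or $u\to\infty$. We have also not identified the optimal design when it is not equidistant.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{form}}

Multiply $Z(t)$ by $\e^{-i\omega t}$, put $s=\lambda t$, and take complex conjugates if $\omega>0$. These operations preserve mean square prediction errors and lead to the process
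\begin{equation*}
X(s)=mf(s)+U(s),\qquad f(s):=\e^{i\mu s},\qquad 0\leq s\leq\lambda,
\end{equation*}
where $m\in\mathbb C$ is unknown and the two components of $U$ are independent with covariance function $\e^{-|\tau|}$. The variables $X(0)$ and
\begin{equation*}
\big(X(\lambda t_{j+1})-\e^{-x_j}X(\lambda t_j)\big)\big/\sqrt{1-\e^{-2x_j}},\qquad j=1,\dots,N,
\end{equation*}
form a regression on $m$ whose errors have independent standard normal components. The regressors have squared moduli $1$ and $g(x_j)$. Hence the generalized least squares estimator satisfies ${\mathsf E}|\widehat m-m|^2=2/G$, as found by \citet{bszs}.

As in the real case \citep{baz,dmk,ds}, the Markov property allows us to work gap by gap. A translation only multiplies $f$ by a constant of modulus one, so we may take the gap to be $[0,x]$. Let
\begin{equation*}
k_x(s):=\frac{\sinh(x-s)}{\sinh x}=\cosh s-\coth x\sinh s,\qquad P\phi(s):=k_x(s)\phi(0)+k_x(x-s)\phi(x).
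\end{equation*}
Given the values of $U$ at the design points, $U(s)$ has mean $PU(s)$, and each of its components has variance $2\sinh s\sinh(x-s)/\sinh x$. The integral of this variance over $[0,x]$ is $a(x)$. With $r:=f-Pf$, the kriging predictor is $PX+\widehat mr$. Its error is $(U-PU)-(\widehat m-m)r$, and the two terms are independent. It remains to show that
\begin{equation}
\label{bint}
\int_0^x|r(s)|^2\dd s=b(x).
\end{equation}

Since $k_x''=k_x$ and $f''=-\mu^2f$, we have $\kappa\int_0^xk_xf\dd s=[k_x'f-k_xf']_0^x$. The real part of this identity is
\begin{equation}
\label{gint}
\kappa\int_0^xk_x(s)\cos\mu s\dd s=g(x),
\end{equation}
which gives $\int_0^x\overline fPf\dd s=2g(x)/\kappa$. Further,
\begin{equation*}
\int_0^x|Pf|^2\dd s=\frac{\sinh x\cosh x-x+(x\cosh x-\sinh x)\cos\mu x}{\sinh^2x}=x-a(x)g(x).
\end{equation*}
Expanding $|f-Pf|^2$ now yields \eqref{bint}. Positivity of $a$ and $g$ is clear, and that of $b$ follows from \eqref{bint}.
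\proofend

\subsection{Proof of Theorem \ref{main}}

We use the classical method of tangent lines, after linearizing the ratio $B/G$ in the manner of fractional programming \citep{dink}. For a differentiable function $\phi$ write
\begin{equation*}
\Delta_u\phi(x):=\phi(x)-\phi(u)-\phi'(u)(x-u),
\end{equation*}
so that $\sum_j\phi(x_j)-N\phi(u)=\sum_j\Delta_u\phi(x_j)$. Put $F:=A+B/G$, and let $A_0,B_0,G_0,F_0$ be the values for the equidistant design. Since $G_0B/G-B_0=(B-B_0)-(B/G)(G-G_0)$, every design satisfies
\begin{equation}
\label{key}
G_0(F-F_0)=\sum_{j=1}^N\Big(G_0\Delta_ua+\Delta_ub-\frac BG\,\Delta_ug\Big)(x_j).
\end{equation}
The definition of $b$ gives
\begin{equation}
\label{prod}
\Delta_ub(x)+g(x)\Delta_ua(x)=-a'(u)(x-u)\big(g(x)-g(u)\big)-\Big(\frac4\kappa+a(u)\Big)\Delta_ug(x).
\end{equation}
Also, $a''(x)=2a(x)/\sinh^2x>0$, so $a$ is strictly convex.

\begin{lem}
\label{tangent}
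If $\mu u\leq\pi/2$, then for all $x>0$
\begin{equation*}
\Delta_ug(x)\leq0\qquad\text{and}\qquad\Delta_ub(x)+g(x)\Delta_ua(x)\geq0.
\end{equation*}
\end{lem}

\noindent\emph{Proof.} Let $\ell:=\pi/(2\mu)\geq u$, with $\ell=\infty$ if $\mu=0$.

\emph{Step 1: $g$ is concave on $(0,\ell]$.} Differentiating \eqref{gint} we get
\begin{equation}
\label{gder}
g'(x)=\frac\kappa{\sinh^2x}\int_0^x\sinh s\cos\mu s\dd s=\frac\kappa{1+\cosh x}\cdot\frac{\int_0^x\sinh s\cos\mu s\dd s}{\int_0^x\sinh s\dd s}.
\end{equation}
On $(0,\ell]$ both factors on the right are positive and non-increasing, the second being a running weighted mean of a non-increasing function.

\emph{Step 2: $b$ is convex on $(0,\ell]$.} We differentiate \eqref{bint} with respect to the end point, as in Hadamard's variational formula. The function $r$ solves $r-r''=\kappa f$ with $r(0)=r(x)=0$. In terms of the Green function $K_x(s,w):=\sinh(\min\{s,w\})\,k_x(\max\{s,w\})$,
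\begin{equation*}
r(s)=\kappa\int_0^xK_x(s,w)\e^{i\mu w}\dd w,\qquad -r'(x)=\kappa\int_0^xk_x(x-t)\e^{i\mu t}\dd t .
\end{equation*}
The derivative $\partial_xr$ solves the homogeneous equation with boundary values $0$ and $-r'(x)$, so $\partial_xr(s)=-r'(x)k_x(x-s)$. Insert these expressions into $b'(x)=2\,\mathrm{Re}\int_0^x\overline r\,\partial_xr\dd s$, and reflect all three variables of integration about $x/2$, which leaves $K_x$ unchanged. The result is
\begin{equation*}
b'(x)=2\kappa^2\iiint_{[0,x]^3}k_x(t)\,k_x(s)\,K_x(s,w)\cos\mu(t-w)\dd t\dd s\dd w .
\end{equation*}
Both $k_x$ and $K_x$ are non-negative and non-decreasing in $x$, and the cosine is non-negative when $x\leq\ell$. Thus $b'$ is non-decreasing on $(0,\ell]$. Together with Step 1, this proves the lemma for $x\leq\ell$.

\emph{Step 3: $x>\ell$.} If $\phi$ is convex on $(0,\ell]$, then
\begin{equation*}
\Delta_u\phi(x)-\Delta_\ell\phi(x)=\Delta_u\phi(\ell)+\big(\phi'(\ell)-\phi'(u)\big)(x-\ell)\geq0.
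\end{equation*}
This applies to $a$, $b$ and $-g$, so it suffices to treat $u=\ell$. With $y:=x-\ell$ we claim that
\begin{equation}
\label{far}
g(x)-g(\ell)\leq\frac{g'(\ell)\,y}{1+y\coth\ell}.
\end{equation}
For $x\geq2\ell$ this holds because $g(x)\leq\coth(x/2)\leq\coth\ell=g(\ell)$ and $g'(\ell)>0$. For $s\in[\ell,2\ell]$ we have $\cos\mu s\leq0$, so \eqref{gder} gives $g'(s)\leq g'(\ell)\sinh^2\ell/\sinh^2s$. Integrating, for $x\leq2\ell$ we obtain
\begin{equation*}
g(x)-g(\ell)\leq g'(\ell)\sinh^2\ell\,(\coth\ell-\coth x)=\frac{g'(\ell)}{\coth y+\coth\ell},
\end{equation*}
and \eqref{far} follows from $\coth y\geq1/y$.

Inequality \eqref{far} implies $\Delta_\ell g(x)\leq0$. With $L:=4/\kappa+a(\ell)$, the right side of \eqref{prod} at $u=\ell$ equals
\begin{equation*}
Lg'(\ell)y-\big(L+a'(\ell)y\big)\big(g(x)-g(\ell)\big).
\end{equation*}
By \eqref{far} this is non-negative provided that $a'(\ell)\leq L\coth\ell$. Now $0<a'(\ell)=\coth\ell-\ell/\sinh^2\ell\leq\tanh\ell$, because $\ell\geq\tanh\ell$. As $1+\pi^2/4<4$, it follows that
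\begin{equation*}
a'(\ell)\tanh\ell\leq\min\{1,\ell^2\}\leq\frac{4\ell^2}{\ell^2+\pi^2/4}=\frac4\kappa\leq L,
\end{equation*}
as required.
\proofend

\medskip
To prove (a), note that $\mu u=\theta\leq\pi/2$. By Lemma \ref{tangent}, $G-G_0=\sum_j\Delta_ug(x_j)\leq0$, so $G_0\geq G\geq1+g(x_j)$ for every $j$. Then \eqref{key} and the lemma give
\begin{equation*}
G_0(F-F_0)\geq\sum_{j=1}^N\big(G_0-g(x_j)\big)\Delta_ua(x_j)\geq\sum_{j=1}^N\Delta_ua(x_j),
\end{equation*}
and the last sum is positive unless all $x_j$ equal $u$.

For (b), let $\rho:=4/\kappa+B/G$. Since $G_0-1=Ng(u)$ and $a(x)=x-1+2x/(\e^{2x}-1)$, the function $G_0a+b-(B/G)g$ differs by an affine function from
\begin{equation}
\label{V}
V(x):=Ng(u)\frac{2x}{\e^{2x}-1}+\psi(x),\qquad\psi(x):=\big(a(x)+\rho\big)\frac{\cos\mu x-\e^{-x}}{\sinh x}.
\end{equation}
Hence \eqref{key} becomes
\begin{equation}
\label{keyV}
G_0(F-F_0)=\sum_{j=1}^N\Delta_uV(x_j)=\sum_{j=1}^N\big(V(x_j)-V(u)\big).
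\end{equation}
From here on, $c$ and $C$ denote positive constants that may change from line to line but do not depend on the term of the parameter sequence under consideration.

\begin{lem}
\label{short}
Consider a sequence of parameters with $N\geq2$, $u\to\infty$ and $\theta\to\theta_0<\infty$. Suppose that a fixed $z\in(0,1)$ satisfies $\cos z\theta_0<0$ and $N\e^{-zu}\to0$. Then the design $x_1=zu$, $x_2=\dots=x_N=u+(1-z)u/(N-1)$ eventually has $F<F_0$.
\end{lem}

\noindent\emph{Proof.} We have $g(u)\to1$ and $g(x_j)\to1$ uniformly in $j$. As $B\leq2Nu$, this gives $0<\rho\leq Cu$. Therefore, eventually,
\begin{equation*}
V(zu)=O(Nu\e^{-2zu})+2\big(a(zu)+\rho\big)\e^{-zu}\big(\cos z\theta_0+o(1)\big)\leq-cu\e^{-zu},
\end{equation*}
whereas $|V|+|V'|\leq Cu\e^{-u}$ on $[u,\infty)$. The last sum in \eqref{keyV} is thus at most $-cu\e^{-zu}+Cu^2\e^{-u}$, which is eventually negative.
\proofend

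\medskip
If $N\geq2$ and $\theta>\pi/2$ are fixed, there is a $z\in(0,1)$ with $\cos z\theta<0$. Letting $\lambda\to\infty$ in Lemma \ref{short} proves (b).
\proofend

\subsection{Proof of Theorem \ref{moderate}}

Call a non-equidistant design with $F\leq F_0$ a \emph{competitor}. Since $a$ is strictly convex, a competitor has $A>A_0$, and hence
\begin{equation}
\label{comp}
B/G<B_0/G_0\leq b(u)/g(u).
\end{equation}

\emph{Step 1: rescaling.} Put $z_j:=x_j/u$ and
\begin{equation*}
\alpha(z):=\frac{a(uz)}{u^2},\qquad\gamma(z):=ug(uz),\qquad\beta(z):=\frac{b(uz)}u=2z-\Big(\frac4{u^2+\theta^2}+\alpha(z)\Big)\gamma(z).
\end{equation*}
Write $\Delta:=\Delta_1$, $\gamma_0:=\gamma(1)=u(\cosh u-\cos\theta)/\sinh u$ and $\Gamma:=uG=u+\sum_j\gamma(z_j)$. By \eqref{key} and \eqref{prod}, $G_0(F-F_0)/u=\sum_jT(z_j)$, where
\begin{gather*}
T(z):=\big(u+N\gamma_0-\gamma(z)\big)\Delta\alpha(z)-\alpha'(1)(z-1)\big(\gamma(z)-\gamma_0\big)-M\Delta\gamma(z),\\
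M:=\frac4{u^2+\theta^2}+\alpha(1)+\frac1\Gamma\sum_{j=1}^N\beta(z_j)>0.
\end{gather*}

As $u$ is bounded, $\alpha'(1)$ and $\alpha''(z)=a''(uz)>0$ are bounded, and $\alpha''\geq c$ on $(0,2]$. Hence
\begin{equation}
\label{alpha}
c\,\frac{(z-1)^2}{1+z}\leq\Delta\alpha(z)\leq C(z-1)^2,\qquad z>0.
\end{equation}
Next, $0<\gamma(z)\leq u+(1-\cos\theta z)/z\leq C\theta$ for all $z>0$. Moreover $\gamma(z)=p(z)-w(z)\cos\theta z$, with $p(z):=u\coth uz$ and $w(z):=u/\sinh uz$. On $[1/2,\infty)$ the functions $p$ and $w$ are bounded, and so are their derivatives, because $p'=-w^2$ and $w'=-pw$. Thus $|\gamma^{(l)}|\leq C\theta^l$ on $[1/2,\infty)$ for $l=0,1,2$, and it follows that for all $z>0$
\begin{equation}
\label{gamma}
|\gamma(z)-\gamma_0|\leq C\theta\min\{1,|z-1|\},\qquad|\Delta\gamma(z)|\leq C\min\{\theta|z-1|,\theta^2(z-1)^2\}.
\end{equation}
Consequently, uniformly in $z>0$,
\begin{equation}
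\label{T}
T(z)=\big(N\gamma_0+O(\theta)\big)\Delta\alpha(z)-M\Delta\gamma(z).
\end{equation}

Let $S$ be the supremum of the positive part of $\Delta\gamma(z)/\Delta\alpha(z)$ over $z>0$, $z\neq1$. By \eqref{alpha} and \eqref{gamma}, $S\leq C\theta^2$. For a competitor, \eqref{comp} reads $\sum_j\beta(z_j)/\Gamma\leq\beta(1)/\gamma_0$, that is, $M\leq2/\gamma_0$. By \eqref{T}, there is therefore no competitor if
\begin{equation}
\label{suff}
N\gamma_0^2>2S+C\theta\gamma_0 .
\end{equation}
In case (a) we have $c\leq\gamma_0\leq C$ and $\theta^2=o(N)$, so \eqref{suff} holds for large $n$. This proves (a).

\emph{Step 2: the value of $S$ in case (b).} The functions $\alpha$ and $\gamma$ extend smoothly in $(u,\theta,z)$ to $u=0$ and $z=0$. So $\alpha(z)\to z^2/3$ and $\gamma(z)\to2\sin^2(\pi kz)/z$ in $C^2[0,L]$ for every fixed $L\geq2$. The second limit has a double zero at $z=1$. By Taylor's formula,
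\begin{equation*}
\frac{\Delta\gamma(z)}{\Delta\alpha(z)}\to\frac{6\sin^2\pi kz}{z(z-1)^2}\qquad\text{uniformly on }(0,L]\setminus\{1\}.
\end{equation*}
For $z>L$ the ratio is at most $(C+|\gamma'(1)|z)/(cz)\leq C/L+o(1)$, with $C$ independent of $L$. Hence $S\to6s_k$. Since $\gamma_0\sim(u^2+\varepsilon^2)/2$, we get $R\sim N\gamma_0^2/(2S)$.

\emph{Step 3: the value of $S$ in case (c).} For $|z-1|\geq\theta^{-1/2}$, \eqref{alpha} and \eqref{gamma} give $|\Delta\gamma|/\Delta\alpha\leq C\theta^{3/2}$. For $|z-1|\leq\theta^{-1/2}$ we have $\gamma''(z)=\theta^2w(1)\cos\theta z+O(\theta^{3/2})$ and $\alpha''(z)=a''(u)+O(\theta^{-1/2})$. Let $v:=\theta(z-1)$, and let $\vartheta=\pm\varepsilon$ be congruent to $\theta$ modulo $2\pi$. In this range
\begin{equation*}
\frac{\Delta\gamma(z)}{\Delta\alpha(z)}=\frac{\theta^2w(1)}{a''(u)}D(v)+O(\theta^{3/2}),\qquad D(v):=\frac{2\big(\cos\vartheta-v\sin\vartheta-\cos(\vartheta+v)\big)}{v^2}.
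\end{equation*}
We maximize $D$ by the standard quadratic majorization of an even function \citep[see][]{dl}. The even function $\cos y+y^2\sin\varepsilon/(2\varepsilon)$ decreases on $[0,\varepsilon]$ and increases on $[\varepsilon,\pi]$, and for $y>\pi$ it exceeds its value at $\pi$. So it is minimal at $y=\pm\vartheta$. Taking $y=\vartheta+v$ gives $D(v)\leq\sin\varepsilon/\varepsilon$, with equality at $v=-2\vartheta$ (as $v\to0$ if $\vartheta=0$). Since $\limsup\varepsilon<\pi$,
\begin{equation*}
S\sim\frac{\theta^2w(1)}{a''(u)}\cdot\frac{\sin\varepsilon}\varepsilon=\frac{\theta^2u\sinh u}{2a(u)}\cdot\frac{\sin\varepsilon}\varepsilon,
\end{equation*}
and again $R\sim N\gamma_0^2/(2S)$.

\emph{Step 4: $R$ is decisive.} In both cases $c\theta^2\leq S\leq C\theta^2$. If $\liminf R>1$, then $\theta\leq C\sqrt N\gamma_0$. Thus $\theta\gamma_0=o(N\gamma_0^2)$, and \eqref{suff} holds for large $n$.

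If $\limsup R<1$, there is a $\delta\in(0,1)$ such that eventually $N\gamma_0\leq H:=(1-\delta)\sqrt{2NS}$. Note that $\theta=o(H)$. For large $n$ we can choose $z>0$ with
\begin{equation*}
\Delta\gamma(z)\geq(1-\delta)S\,\Delta\alpha(z)\qquad\text{and}\qquad c\leq\theta|z-1|\leq C.
\end{equation*}
In case (b) a suitable fixed $z\neq1$ will do. In case (c), fix a small $\eta>0$ and take $v=-2\vartheta$ if $\varepsilon\geq\eta$. Otherwise take $v=\eta$, for which $D(v)\geq\cos2\eta$.

Consider the design $z_1=z$, $z_2=\dots=z_N=1-(z-1)/(N-1)$. By \eqref{alpha} and \eqref{gamma},
\begin{equation*}
\sum_j\Delta\alpha(z_j)=\big(1+o(1)\big)\Delta\alpha(z),\qquad\big(1-\delta-o(1)\big)S\,\Delta\alpha(z)\leq\sum_j\Delta\gamma(z_j)\leq C.
\end{equation*}
In particular $\Gamma=u+N\gamma_0+\sum_j\Delta\gamma(z_j)\leq H+C$. Since $\sum_j|z_j-1|\leq C/\theta$ and $\gamma\leq C\theta$, the definitions of $M$ and $\beta$ give
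\begin{equation*}
M\Gamma\geq2N+\sum_j\big(\alpha(1)-\alpha(z_j)\big)\gamma(z_j)\geq2N-C.
\end{equation*}
Hence $M\geq(1-o(1))2N/H$. As $2NS/H=H/(1-\delta)^2$, \eqref{T} yields
\begin{equation*}
\sum_jT(z_j)\leq H\,\Delta\alpha(z)\Big(1-\frac1{1-\delta}+o(1)\Big),
\end{equation*}
so $F<F_0$ for large $n$.
\proofend

\subsection{Proof of Theorem \ref{strong}}

We use \eqref{V} and \eqref{keyV}. Here $\mu\to0$, $g(u)=1+O(\e^{-u})$ and $V''=Ng(u)a''+\psi''$. The function $(\cos\mu x-\e^{-x})/\sinh x$ is smooth at $x=0$, and it is $O(\e^{-x})$ together with its first two derivatives, uniformly in $\mu\leq1$. So for $0<\rho\leq2u$ we have
\begin{equation}
\label{crude}
a''(x)\geq c\,\e^{-2x},\qquad|\psi''(x)|\leq C(x+u)\e^{-x},\qquad x>0.
\end{equation}
For any fixed $\eta>0$, uniformly in such $\rho$ and in $x\geq\eta u$, we also have
\begin{equation}
\label{fine}
a''(x)=8x\e^{-2x}\big(1+o(1)\big),\qquad\psi''(x)=2(x+\rho)\e^{-x}\big(\cos\mu x+o(1)\big).
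\end{equation}
All statements below are meant for large $n$.

\emph{Optimality when $\liminf R>1$.} Suppose that there is a competitor. By \eqref{comp}, it has $\rho\leq2u/g(u)-a(u)\leq u+2$. We show that $V'(x)-V'(u)$ has the sign of $x-u$ for all $x>0$. Then $\Delta_uV(x)>0$ for $x\neq u$, and \eqref{keyV} contradicts $F\leq F_0$. By \eqref{crude}, the integral of $|\psi''|$ over $[(1+\eta)u,\infty)$ is $o(u\e^{-u})$. It is therefore enough to prove, for some fixed $\eta>0$, the sign property on $(0,(1+\eta)u]$ together with
\begin{equation}
\label{margin}
V'\big((1+\eta)u\big)-V'(u)\geq cu\e^{-u}.
\end{equation}

In case (a), put $c_0:=|\cos\theta_0|$ and take $\delta>0$ with $N\geq(1+\delta)^2c_0\e^u$. For $x\leq(1-\eta)u$ we have $N\e^{-x}\geq c_0\e^{\eta u}$, so $V''(x)>0$ by \eqref{crude}. If $\eta$ is small enough in terms of $\delta$ and $\theta_0$, then \eqref{fine} gives
\begin{equation*}
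V''(u+y)\geq Q\big((2+\delta)\e^{-2y}-\e^{-y}\big)\quad\text{for }|y|\leq\eta u,\qquad Q:=4(1+\delta)c_0u\e^{-u}.
\end{equation*}
Hence $V''>0$ on $(0,u]$. For $0<y\leq\eta u$, integration gives $V'(u+y)-V'(u)\geq\delta Q(1-\e^{-2y})/2$. This proves the sign property and \eqref{margin}.

In case (b), put $q:=\theta_1/\theta_0$. Choose $\eta<1-q$ so small that $\ln N\geq(q+2\eta)u$ and the cosine is positive on $[(q+\eta)\theta_0,(1+\eta)\theta_0]$. For $x\leq(q+\eta)u$ we have $N\e^{-x}\geq\e^{\eta u}$, so $V''(x)>0$ by \eqref{crude}. For $(q+\eta)u\leq x\leq(1+\eta)u$, \eqref{fine} gives $V''(x)\geq\psi''(x)\geq cu\e^{-x}$. Again the sign property and \eqref{margin} follow.

\emph{Non-optimality when $\limsup R<1$.} In case (b), any $z<q$ sufficiently close to $q$ satisfies $\cos z\theta_0<0$ and $N\e^{-zu}\to0$, so Lemma \ref{short} applies.

In case (a), take $\delta\in(0,1)$ with $N\leq(1-\delta)c_0\e^u$, put $y:=2/\delta$, and consider the design $x_1=u+y$, $x_2=\dots=x_N=u-y/(N-1)$. It has $B\sim Nu$ and $G\sim N$, so $\rho\sim u$. By \eqref{fine}, uniformly in $|s|\leq y$,
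\begin{equation*}
V''(u+s)\leq4c_0u\e^{-u}\big(2(1-\delta)\e^{-2s}-\e^{-s}+o(1)\big).
\end{equation*}
The last $N-1$ gaps contribute at most $Cu\e^{-u}/N$ to $\sum_j\Delta_uV(x_j)$. Integrating twice for the first gap, we obtain
\begin{equation*}
\frac{G_0(F-F_0)}{4c_0u\e^{-u}}\leq\frac{1-\delta}2\big(\e^{-2y}-1+2y\big)-\big(\e^{-y}-1+y\big)+o(1)\leq1-\delta y+o(1)<0.
\end{equation*}
\proofend

\end{document}
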